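\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amssymb}

\smartqed

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\fix}{{\rm fix\,}}
\newcommand{\cl}{{\rm cl\,}}

\begin{document}

\title{A short existence proof for approximate solutions of quasiequilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Castellani and Giuli on approximate solutions of quasiequilibrium problems with a lower semicontinuous constraint map.
The approximate solutions are the exact solutions of one ordinary equilibrium problem, whose bifunction is the minimum of two explicit terms.
The Brouwer fixed point theorem, used once, is the only nonelementary tool.
\end{abstract}
\keywords{Quasiequilibrium problems \and Approximate solutions \and Ky Fan inequality \and Distance function}

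\section{Introduction}\label{sect:introduction}

An equilibrium problem, in the terminology of \cite{BlOe94}, asks for a point $x$ of a set $C$ such that $f(x,y)\le0$ for all $y\in C$.
Its basic existence result is the Ky Fan inequality \cite{Fa72}.
In a quasiequilibrium problem, a model which goes back to Mosco \cite{Mo76}, both $x$ and $y$ are confined to a set $K(x)$ that moves with $x$.

Cubiotti \cite{Cu97} proved that in $\R^n$ such problems can be solved for a map $K$ which is lower semicontinuous and has a closed set of fixed points.
Georgiev and Pardalos \cite{GePa11} proposed an extension to Banach spaces by way of approximate solutions.
Castellani and Giuli \cite{CaGi16} found a counterexample to their approximation result and proved a correct substitute, in which $K$ is replaced by its $\varepsilon$-enlargement.
The proof in \cite{CaGi16} develops a selection theorem for parametric $\varepsilon$-minimizers and a semicontinuity lemma for a marginal function.
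It then combines them with the fixed point theorems of Browder and Schauder and a passage to the limit.
The later study of approximate solutions in \cite{AlRa16} also joins selections with fixed points.
Two other standard ways of treating a moving constraint, by a piecewise defined set-valued map \cite{YaPr83,CaGiPa18,CoHaSv19} and by a KKM family \cite{Lu08}, are the closest to the present note; they are discussed in Remark \ref{re:comparison}.

Here we prove the theorem of Castellani and Giuli by absorbing the moving constraint into the bifunction.
The result is a problem on the fixed set $C$, and the hypotheses of Ky Fan can be read off from its formula.

\section{The results}\label{sect:results}

We first fix the notation.
Throughout, $C$ is a nonempty convex compact subset of a normed space $\E$ with open unit ball $B$.
For a set $A\subseteq\E$ we write $\cl A$ for its closure, $d(y,A)=\inf_{a\in A}\|y-a\|$ for the distance from it, and $\delta_A$ for its indicator function, equal to $0$ on $A$ and to $+\infty$ elsewhere.
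Given $K:C\rightrightarrows C$, we put
\begin{displaymath}
\fix K=\{x\in C:x\in K(x)\},\qquad K^{-1}(A)=\{x\in C:K(x)\cap A\ne\emptyset\}.
\end{displaymath}
Lower semicontinuity of $K$ means that $K^{-1}(A)$ is open in $C$ whenever $A$ is open.
A function $u:C\to(-\infty,+\infty]$ is lower semicontinuous when the sets $\{u>t\}$, $t\in\R$, are open in $C$, and quasiconcave when they are convex.
Both properties pass to the minimum of two functions, because $\{\min\{u,v\}>t\}=\{u>t\}\cap\{v>t\}$.

The quasiequilibrium problem with data $K$ and $f:C\times C\to\R$ asks for $x\in\fix K$ such that $f(x,\cdot)\le0$ on $K(x)$.
Its approximate solutions are defined through the enlarged maps
\begin{equation}\label{eq:enlargement}
K_\varepsilon(x)=(K(x)+\varepsilon B)\cap C=\{y\in C:d(y,K(x))<\varepsilon\},\qquad\varepsilon>0.
\end{equation}

We shall use the classical Ky Fan inequality \cite{Fa72}.
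Its usual proof, by the partition of unity argument of Browder \cite{Br68}, is recalled so that the whole path from the Brouwer theorem is in view.

\begin{lemma}\label{le:fan}
Let $h:C\times C\to\R$ be lower semicontinuous in the first variable and quasiconcave in the second, with $h(x,x)\le0$ for all $x\in C$.
Then some $x\in C$ satisfies $h(x,y)\le0$ for all $y\in C$.
\end{lemma}
{\it Proof }
Otherwise the open sets $U_y=\{x\in C:h(x,y)>0\}$ cover $C$.
Take a finite subcover $U_{y_1},\dots,U_{y_m}$ and a continuous partition of unity $p_1,\dots,p_m$ subordinate to it.
The map $x\mapsto\sum_ip_i(x)y_i$ sends the convex hull of $y_1,\dots,y_m$ continuously into itself, so it has a fixed point $x$ by the Brouwer theorem.
This $x$ is a convex combination of points $y_i$ with $h(x,y_i)>0$, and quasiconcavity gives the contradiction $h(x,x)>0$.
\qed

The following is \cite[Theorem 2.4]{CaGi16}, where it is stated for a Banach space $\E$ and for $\varepsilon<\varepsilon_0$.

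\begin{theorem}\label{th:main}
Let $C$ be a nonempty convex compact subset of a normed space, and let $K:C\rightrightarrows C$ be a lower semicontinuous map with nonempty convex values.
Let $f:C\times C\to\R$ and $\varepsilon_0>0$ satisfy:
\begin{description}
\item[{\rm (i)}] $f$ is lower semicontinuous in the first variable;
\item[{\rm (ii)}] $f$ is quasiconcave in the second variable;
\item[{\rm (iii)}] $f(x,x)\le0$ whenever $x\in\fix K_{\varepsilon_0}$.
\end{description}
If $0<\varepsilon\le\varepsilon_0$, then some point $x_\varepsilon\in\cl\fix K_\varepsilon$ satisfies
\begin{displaymath}
f(x_\varepsilon,y)\le0,\qquad\forall y\in K_\varepsilon(x_\varepsilon).
\end{displaymath}
\end{theorem}
{\it Proof }
Put $D=\cl\fix K_\varepsilon$, which we do not assume to be nonempty, and define $h:C\times C\to\R$ by
\begin{equation}\label{eq:h}
h(x,y)=\min\big\{\,\varepsilon-d(y,K(x)),\ f(x,y)+\delta_D(x)\,\big\}.
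\end{equation}
Both terms are lower semicontinuous in $x$: the first because the set $\{x\in C:d(y,K(x))<r\}=K^{-1}(y+rB)$ is open for every $r>0$, the second by (i) and the closedness of $D$.
Both are quasiconcave in $y$: the first because the distance from a convex set is convex, the second by (ii).
Hence $h$ has these two properties.
Moreover $h(x,x)\le0$: if the first term is positive at $(x,x)$, then $x\in\fix K_\varepsilon$, so the second equals $f(x,x)$, which is nonpositive by (iii).

Lemma \ref{le:fan} gives $x_\varepsilon\in C$ with $h(x_\varepsilon,\cdot)\le0$ on $C$.
By (\ref{eq:enlargement}) the first term is positive for $y\in K_\varepsilon(x_\varepsilon)$, and therefore
\begin{displaymath}
f(x_\varepsilon,y)+\delta_D(x_\varepsilon)\le0,\qquad\forall y\in K_\varepsilon(x_\varepsilon).
\end{displaymath}
Since $K_\varepsilon(x_\varepsilon)\supseteq K(x_\varepsilon)\ne\emptyset$, this yields both $x_\varepsilon\in D$ and the required inequality.
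\qed

\begin{remark}
Nothing is lost in the reduction.
If $x_\varepsilon$ is any point as in Theorem \ref{th:main}, then at $(x_\varepsilon,y)$ the second term of (\ref{eq:h}) is nonpositive for $y\in K_\varepsilon(x_\varepsilon)$, and the first is nonpositive for all other $y\in C$.
So the approximate solutions are exactly the solutions of the equilibrium problem for $h$ on $C$.

Also, the one nonelementary tool is a special case of the statement being proved.
For a continuous $\varphi:C\to C$, take $K\equiv C$ and $f(x,y)=\|x-\varphi(x)\|-\|y-\varphi(x)\|$.
The conclusion of Theorem \ref{th:main} at $y=\varphi(x_\varepsilon)$ says that $x_\varepsilon$ is a fixed point of $\varphi$.
\end{remark}

\begin{remark}\label{re:comparison}
The idea of testing $f$ only on a closed set containing the fixed points is an old one.
The sets $\{y\in C:h(x,y)>0\}$ are the values of the map
\begin{displaymath}
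x\mapsto\left\{\begin{array}{ll}
\{y\in K_\varepsilon(x):f(x,y)>0\} & \mbox{ if } x\in D\\
K_\varepsilon(x) & \mbox{ if } x\notin D.
\end{array}\right.
\end{displaymath}
Maps glued in this way are familiar from abstract economies \cite{YaPr83}, and they occur in the proofs of \cite[Theorem 2.3]{CaGi16}, \cite[Theorem 3.1]{CaGiPa18} and \cite[Theorem 3.1]{CoHaSv19}.
Dually, the sets $\{x\in C:h(x,y)\le0\}$ form a KKM family of the kind used by Luc \cite{Lu08}.
Either scheme can be adapted to prove Theorem \ref{th:main}.
In the first, one checks that the gluing preserves open lower sections and derives a contradiction from a set-valued fixed point theorem.
In the second, one checks closedness and a covering condition for the convex hull of every finite set.

Formula (\ref{eq:h}) is a scalar form of these constructions, and this form is the contribution of the note.
It replaces those arguments by the stability of two properties under a minimum, together with a check on the diagonal.
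Its ingredients are classical: indicator functions are a standard way to encode constraints, also moving ones \cite{Mo76}, and the minimum of an objective gain and a constraint slack appears in Huard's method of centres \cite{Hu67}.
Penalization is applied to quasiequilibria, under different hypotheses, in \cite{BiKaPi22}, where a sequence of equilibrium problems is solved instead of a single one.
\end{remark}

To conclude, the example of \cite{CaGi16} illustrates the role of the term $\delta_D$.
There $C=[0,4]$, $f(x,y)=y-x$, and $K(x)$ equals $[0,4]$, $[0,1)$ or $[0,3)$ according as $x$ lies in $[0,2)$, $[2,3]$ or $(3,4]$.
For $0<\varepsilon<1$ one has $\fix K_\varepsilon=[0,2)\cup(3,3+\varepsilon)$.
Without $\delta_D$, the equilibrium problem for $h$ would be solved by every point of $[2,3]\cup[3+\varepsilon,4]$.
With it, only $2$, $3$ and $3+\varepsilon$ remain.
None of these belongs to $\fix K_\varepsilon$, so the closure cannot be dropped from Theorem \ref{th:main}.

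\end{document}
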